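# Classifying Invariant and Consistent Update Rules for Incomplete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker knows the distribution of an outcome X, but observes only a set Y containing it, chosen by an unknown mechanism. For logarithmic loss, the minimax probability update is described by the RCAR condition; other losses may lead to other updates. We determine which updates are possible when no loss function is given. We consider rules that select one mechanism in every finite problem, with repeated messages allowed. A rule must be invariant under renaming and under merging indistinguishable outcomes, and consistent with conditioning on a set of messages. We prove that every such rule maximizes H(X | Y) + αH(Y) for a single α ∈ [0, ∞], read lexicographically at infinity, and that every α occurs. Neither continuity nor any optimization principle is assumed. The case α = 0 is RCAR, and it is the only case in which repeating a message never changes the update. Exchanging outcomes and messages gives a corresponding characterization of coarsening at random.

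**Keywords:** coarse data; probability updating; consistency; coarsening at random.

## 1. Introduction

Suppose an outcome x is drawn from a known distribution, and we are told only that it lies in a set y. If the sets that might be reported form a partition, we update by conditioning on y. If they overlap, the correct update depends on the *coarsening mechanism* that chose y, and this is often unknown. The standard illustration is due to Selvin (1975).

**Example 1** *A car is behind the left, middle or right door, with known probabilities. The contestant stands at the middle door, and the quizmaster opens another door that hides a goat. This conveys one of the messages {left, middle} and {middle, right}. If the car is in the middle, the quizmaster may send either. What probability should the contestant now give to the middle door?*

One may assume *coarsening at random* (CAR; Heitjan and Rubin, 1991), but in this example no mechanism satisfies that assumption (Grünwald and Halpern, 2003). One may keep all mechanisms and accept a set of posteriors (De Cooman and Zaffalon, 2004). Or one may guard against the worst mechanism. Van Ommen et al. (2016) showed that for logarithmic loss, the worst mechanisms are those satisfying the *RCAR condition*. If the messages form a graph or a matroid, these mechanisms are also worst for a broad class of symmetric losses, but in general the answer depends on the loss. Van Ommen (2017) studied how to compute RCAR strategies. He related them to statistical independence on partition matroids, and found that elsewhere they may exclude messages and involve irrational numbers.

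This leaves open what status RCAR has on a general message structure. Van Ommen et al. (2016) suggest that its significance may extend beyond minimax optimality. But the worst case for logarithmic loss might be just one of countless reasonable choices.

We show that there are very few choices. We require only that a rule for selecting a mechanism ignores irrelevant features of the description, and gives the same answer when a message is disclosed in two steps. The resulting updates form a family with one parameter. It starts at RCAR, passes through the quizmaster who chooses uniformly at random, and ends at the quizmaster who makes his messages as nearly equiprobable as he can. In particular, suppose such a rule leaves the probability of the middle door unchanged in *one* instance of Example 1 with unequal outer doors. Then it must use RCAR in *every* finite problem.

There is a tradition of deriving maximum entropy from axioms (Shore and Johnson, 1980; Paris and Vencovská, 1990; Csiszár, 1991). Those axioms concern inference from general linear constraints. Maximum entropy on the joint space yields the uniform quizmaster, so it does not account for RCAR.

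The closest results come from fair division. Young (1987) characterized the continuous, symmetric and consistent methods for dividing one resource among claimants. Moulin and Sethuraman (2013a,b) considered several resources, each available to some of the claimants. They combined consistency with the merging of identically connected resources, and found that most continuous methods for one resource do not extend. Our axioms are counterparts of theirs, and the insight that overlap restricts consistent methods is theirs too. Their methods divide according to given claims, which our problems do not have. We obtain a classification on all message structures, including the choice of which messages to exclude, and we derive the continuity we need from the axioms.

Section 2 gives the definitions and Section 3 states the classification. Sections 4 and 5 develop the argument. Section 6 applies the result to CAR, and Section 7 concludes. Proofs are in Appendix A.

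## 2. RCAR Strategies and Update Rules

A *problem* consists of a finite outcome space $\mathcal X$, a nowhere zero distribution $p$ on it, and a finite family $\mathcal Y$ of subsets covering $\mathcal X$, called *messages*. Messages carry labels, so two of them may be equal as sets, and a message may be empty. Both situations arise when some outcomes are ruled out.

A *strategy* is a distribution $P$ on $\mathcal X\times\mathcal Y$ with marginal $p$ and with $P(x,y)=0$ for $x\notin y$. A message is *used* if $P(y)>0$. We write $X,Y$ for the random outcome and message, $H$ for Shannon entropy, and $q(y)$ for $\sum_{x\in y}q_x$.

A strategy is *RCAR*, with *RCAR vector* $q$, if

$$P(x\mid y)=q_x\ \text{ for all used } y \text{ and all } x\in y,\qquad q(y)\le 1\ \text{ for all } y\in\mathcal Y. \tag{1}$$

Every problem has an RCAR strategy (Van Ommen et al., 2016, Lemma 11). By Gibbs' inequality, every strategy $Q$ then satisfies $H_Q(X\mid Y)\le-\sum_x p_x\log q_x$, with equality exactly if $Q$ satisfies (1) with the same $q$. So the RCAR strategies are the maximizers of $H(X\mid Y)$, and they share one RCAR vector.

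A *rule* selects one strategy $P$ in every problem. Its update on a used message $y$ is $P(\cdot\mid y)$. We impose two axioms.

**Invariance.** Renaming outcomes and messages changes the selected strategy only by the same renaming. If two outcomes lie in exactly the same messages and are merged into one, the selected strategy changes only by adding their probabilities.

**Consistency.** Let $P$ be selected, and let $\mathcal Y'\subseteq\mathcal Y$ have positive probability. Then $P(\cdot,\cdot\mid Y\in\mathcal Y')$ is selected in the problem with messages $\mathcal Y'$ and marginal $P(\cdot\mid Y\in\mathcal Y')$. Outcomes of probability zero are discarded.

In Example 1, invariance says that it does not matter whether we also record the colour of the car. For consistency, imagine first learning that the message belongs to $\mathcal Y'$, and then learning the message. The first step reveals a cell of a partition of the joint space, so ordinary conditioning applies. What remains is a new coarse data problem, and solving it afresh should not change our answer. The set of worst-case optimal strategies has this property for any loss function, since otherwise the quizmaster could improve his play on $\mathcal Y'$.

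## 3. The Classification

For $0<\alpha<\infty$, let $\Phi_\alpha$ be the rule that maximizes

$$H(X\mid Y)+\alpha H(Y).$$

Let $\Phi_0$ maximize $H(X\mid Y)$ and break ties by maximizing $H(Y)$. Let $\Phi_\infty$ use the opposite order.

These prescriptions determine unique strategies. Both entropies are concave, $H(Y)$ is strictly concave in the distribution of $Y$, and $H(X\mid Y)$ is strictly concave once that distribution is fixed.

**Theorem 1 (Classification)** *Every $\Phi_\alpha$ with $\alpha\in[0,\infty]$ is invariant and consistent. Conversely, for every invariant and consistent rule, exactly one of the following holds:*

1. *It selects an RCAR strategy in every problem.*
2. *It equals $\Phi_\alpha$ for a unique $\alpha\in(0,\infty)$. It then uses every nonempty message, and for all $x\in y$,*
$$P(y\mid x)=\frac{P(y)^{1-\alpha}}{\sum_{y'\ni x}P(y')^{1-\alpha}}. \tag{2}$$
3. *It equals $\Phi_\infty$.*

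In the first case we say that the rule has parameter $\alpha=0$. We do not classify how such a rule may choose among RCAR strategies, as they all have the same RCAR vector. On a partition matroid, $\Phi_0$ chooses the product strategy of Van Ommen (2017, Section 5), because independence maximizes entropy for given marginals. The rule $\Phi_1$ chooses uniformly among the messages containing $x$.

**Example 1 (continued)** *For $p=(2/5,2/5,1/5)$, the updated probability of the middle door is as follows.*

| message | $\alpha=0$ | $\alpha=1$ | $\alpha=\infty$ |
|---|---|---|---|
| {left, middle} | 2/5 | 1/3 | 1/5 |
| {middle, right} | 2/5 | 1/2 | 3/5 |

*Different values of $\alpha$ give different answers here. So this one instance determines the parameter that the rule uses everywhere.*

Several simple requirements each single out RCAR.

**Theorem 2** *For an invariant and consistent rule, the following are equivalent:*

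1. *It selects an RCAR strategy in every problem.*
2. *In some instance of Example 1 with $p_{\rm left}\ne p_{\rm right}$, the message is independent of whether the car is in the middle.*
3. *In some problem, a nonempty message is not used.*
4. *Adding a copy of a message never changes the update on any message that is used both before and after the addition.*
5. *In every problem, the selected strategy is worst-case optimal for the quizmaster under some strictly proper loss with finite entropy. The loss may depend on the problem.*

Statement 4 justifies RCAR without any adversary: giving the quizmaster a second way to phrase the same report should not change what we believe. Statement 3 shows that the search for excluded messages described by Van Ommen (2017) cannot be avoided by changing the rule while keeping the axioms and statement 4.

## 4. Selected Tables

Fix an invariant and consistent rule. It is convenient to drop normalization. A *table* is a positive multiple of a strategy, together with its message structure. Its rows are messages, its columns are outcomes, and its *marginal* is the vector of column sums. Zero columns are discarded. A table is *selected* if the rule selects its normalization.

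Two facts are used throughout. For a given structure and marginal, there is exactly one selected table. By invariance, this table has every symmetry of the structure and marginal.

An outcome is *private* if it lies in only one message.

**Lemma 3** *The following operations take selected tables to selected tables:*

1. *scaling, deleting rows (leaving a nonzero table), and merging outcomes that lie in the same messages;*
2. *splitting a column into two proportional columns that lie in the same messages;*
3. *repeating a message together with its row;*
4. *shrinking by $\theta\in(0,1)$: multiplying all entries by $\theta$, and moving the mass removed from each row to a private outcome of that row.*

*Moreover, any two rows of a selected table are linearly dependent on the intersection of their messages.*

Call a table *balanced* if its rows have equal sums and each column is constant on the messages containing that outcome.

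**Lemma 4** *Every balanced table with rational entries is selected.*

The main tool compares two selected tables on a *two-class structure*. In such a structure the messages fall into two classes, and each message has one private outcome. Each remaining, *shared* outcome lies in $k\ge1$ messages of the first class and $l\ge1$ of the second. Each message of the first class contains $d\ge1$ shared outcomes, and each message of the second contains $e\ge1$.

Write $[a,t;c,u]$ for the following table. Every row of the first class has private mass $a$, and mass $t$ spread evenly over its shared outcomes. Every row of the second class has corresponding masses $c$ and $u$.

**Lemma 5** *Let $[a,t;c,u]$ and $[a',t';c',u']$ be selected tables on the same two-class structure, with positive private masses. Neither of the following can hold:*

1. *$a=a'$, $c=c'$, $t>t'$, $u<u'$, and $(t-t')/(u'-u)$ is rational;*
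2. *$a<a'$, $c>c'$, $a+t>a'+t'$, and $c+u<c'+u'$.*

## 5. From Two Messages to General Structures

The smallest two-class structure is that of Example 1. We call its tables *pairs*:

| $[a,t;c,u]$ | left | middle | right |
|---|---|---|---|
| $y_1$ | $a$ | $t$ | – |
| $y_2$ | – | $u$ | $c$ |

By deleting and merging, any two rows of a selected table, not both zero, give a selected pair. For $a,b,c>0$, let $F(a,b,c)=t/b$, where $[a,t;c,u]$ is the selected pair with $t+u=b$. Symmetry gives $F(a,b,a)=1/2$.

The axioms do not mention nearby marginals. Nevertheless, the need to extend $F$ to larger structures rules out all discontinuities.

**Lemma 6** *The function $F$ is continuous on $(0,\infty)^3$.*

This allows us to reverse the shrinking of a pair.

**Lemma 7** *If $[a,t;c,u]$ is a selected pair with $a,c,t+u>0$, then so is*

$$[a+(1-\theta)t,\ \theta t;\ c+(1-\theta)u,\ \theta u] \tag{3}$$

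*for every $\theta>0$ that leaves both private masses positive.*

So whether such a pair is selected depends only on the ratios $(a+t):(c+u)$ and $t:u$. Structures with three messages show that the possible ratios form a group, which leads to a power law.

**Lemma 8** *There is an $\alpha\in[0,\infty]$ such that, in every selected table, all used messages $y,y'$ and all $x\in y\cap y'$ satisfy*

$$P(x,y)P(y)^{\alpha-1}=P(x,y')P(y')^{\alpha-1}\qquad\text{if }\alpha<\infty, \tag{4}$$

$$P(x,y)>0\ \Longrightarrow\ P(y)\le P(y')\qquad\text{if }\alpha=\infty. \tag{5}$$

For $\alpha=0$, this gives the equalities in (1). It says nothing yet about which messages are used. The inequalities in (1) need a separate argument, because an unused message may overlap many used ones.

**Lemma 9** *If $\alpha>0$, every selected table uses all nonempty messages. If $\alpha=0$, every selected table is RCAR after normalization.*

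## 6. Reversing Outcomes and Messages

In statistics the known quantity is usually the distribution $m$ of the observed sets, and the distribution of outcomes is wanted. A *completion rule* takes a finite outcome space and labelled nonempty sets $y$ with probabilities $m_y>0$. It selects a joint distribution that has $P(y)=m_y$ and is supported on pairs with $x\in y$.

Exchanging rows and columns turns this into our earlier setting. Invariance now concerns renaming, and merging messages that are equal as sets. Consistency concerns conditioning on an event $X\in T$, after which the messages keep their labels and are intersected with $T$. Theorems 1 and 2 translate directly.

**Corollary 10** *Every invariant and consistent completion rule is of exactly one of the following types, all of which occur:*

1. *It always selects a CAR distribution: there are numbers $c_y$ with $P(y\mid x)=c_y$ whenever $x\in y$ and $P(x)>0$, and with $\sum_{y\ni x}c_y\le1$ for all $x$.*
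2. *For a fixed $\alpha\in(0,\infty)$, it divides each $m_y$ among the $x\in y$ in proportion to $P(x)^{1-\alpha}$.*
3. *It maximizes $H(X)$, and then $H(Y\mid X)$.*

*Only for the first type does duplicating an outcome never change $P(\cdot\mid x)$ at outcomes that have positive probability both before and after.*

The conditions of the first type are the optimality conditions for the log-likelihood $\sum_y m_y\log\sum_{x\in y}P(x)$, studied by Gill et al. (1997). The value $\alpha=1$ gives the pignistic transform of the belief function with masses $m$ (Smets and Kennes, 1994). The third type gives its maximum entropy distribution (Meyerowitz et al., 1994). These three methods thus belong to one family, determined by the same axioms that lead to RCAR.

## 7. Conclusion

For rules that select a single mechanism in every finite problem, invariance and consistency leave one parameter free. Requiring also that repeated messages do not matter forces RCAR. This holds on all message structures, including those where minimax decisions depend on the loss function. Our proof relies on the selected strategy being unique, and we leave open what can be said about rules that select sets of strategies.

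## Appendix A. Proofs

**Proof [Lemma 3]** Part 1 restates the definitions and axioms.

For part 2, fix an outcome $x$ of mass $p_x$. Split it into parts of masses $s$ and $p_x-s$, and let $h(s)$ be the first part's column in the selected table. Let $h(p_x)$ be the original column. Merging gives $h(s)+h(p_x-s)=h(p_x)$. Splitting into three parts and merging any two gives $h(s+s')=h(s)+h(s')$ for $s+s'<p_x$. A nonnegative additive function on an interval is linear, so $h(s)=(s/p_x)h(p_x)$.

By merging, splitting and uniqueness, outcomes that lie in the same messages therefore have proportional columns in every selected table. Applying this after deleting all but two rows proves the final claim.

For parts 3 and 4, let $P$ be selected and let $Z\subseteq\mathcal X$. Take two disjoint copies of $P$, and identify the two copies of each outcome in $Z$. We claim that this doubled table is selected. The selected table with its marginal is symmetric under exchanging the copies. So the rows of each copy receive mass $p_x$ from each $x\in Z$, and have marginal $p$ altogether. By deletion and uniqueness these rows equal $P$, proving the claim.

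Taking $Z=\mathcal X$ and deleting all but one row of the second copy gives part 3.

Now let $x\in y$ and take $Z=\mathcal X\setminus\{x\}$. Keep the second copy of $y$ and the first copy of every other message. This removes $x$ from $y$ and moves $P(x,y)$ to a new private outcome of $y$. To shrink, split every column in the ratio $\theta:1-\theta$, apply this operation to all entries of the second parts, and merge private outcomes. ■

**Proof [Lemma 4]** Consider all $j$-element subsets of an $N$-element set, with uniform marginal. The symmetries act transitively on the pairs $x\in y$, so the table with all these entries equal to 1 is selected. By deleting and repeating rows, the same holds for any family of $j$-element messages. A rational balanced table, scaled to have integer entries, arises from such a table by merging columns. ■

**Proof [Lemma 5]** Suppose statement 1 holds. Choose positive integers $M,N$ with

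$$Mk(t-t')/d=Nl(u'-u)/e.$$

In both tables, take $M$ copies of every row of the first class and $N$ copies of every row of the second. This gives two different selected tables with the same structure and marginal, a contradiction.

Suppose statement 2 holds. Put

$$\delta_1=(a+t)-(a'+t'),\qquad \delta_2=(c'+u')-(c+u).$$

Scaling up the second table decreases $\delta_1$ and increases $\delta_2$. So a scaling factor close to 1 makes $\delta_1/\delta_2$ rational while preserving the four inequalities. We then have $0<\delta_1<t-t'$ and $0<\delta_2<u'-u$, so $D=tu'-t'u>0$. The system

$$\theta t-\theta't'=\delta_1,\qquad \theta'u'-\theta u=\delta_2 \tag{6}$$

has solution $\theta=(\delta_1u'+\delta_2t')/D$ and $\theta'=(\delta_1u+\delta_2t)/D$. The bounds on $\delta_1,\delta_2$ put both in $(0,1)$. Shrink the tables by $\theta$ and $\theta'$ respectively. By (6), they now have equal private masses and satisfy statement 1. ■

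**Proof [Lemma 6]** Call a pair $[a,t;c,u]$ with $a,c,t+u>0$ *two-sided* if it is a limit of selected pairs $[a_n,t_n;c_n,u_n]$ with $a_n/c_n>a/c$, and also a limit of selected pairs with $a_n/c_n<a/c$.

*Step 1: if $[a,t;c,u]$ is two-sided, then $F$ is continuous at $(a,t+u,c)$.* Let selected pairs $S_j$ converge to $[a,t^*;c,u^*]$, where $t^*+u^*=t+u$. Suppose $t^*>t$. Take the sequence with $a_n/c_n>a/c$, and scale its $n$th member by a factor strictly between $a/a_n$ and $c/c_n$. These factors tend to 1. After scaling, for large $n$,

$$a<a_n,\qquad c>c_n,\qquad a+t^*>a_n+t_n,\qquad c+u^*<c_n+u_n.$$

Fix such an $n$. For large $j$, this pair and $S_j$ contradict Lemma 5. The case $t^*<t$ is symmetric. So $t^*=t$ for every such sequence, including the constant one. As $F$ is bounded, continuity follows.

*Step 2: every $[a,t;a,t]$ with $a,t>0$ is two-sided.* Choose an integer $n$ with $h=t/n<a$, and put $c=a-h$. Consider the two-class structure with $n+1$ shared outcomes in which:

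- the first class has $n+1$ messages, each omitting a different shared outcome;
- the second class has one message, containing all shared outcomes.

Give the private outcomes masses $a$ and $c$ respectively. Give each shared outcome mass $(n+1)(h+\epsilon)$, where $\epsilon>0$. By symmetry, the selected table is

$$[a,nh_1;\ c,(n+1)h_2],\qquad\text{with } nh_1+h_2=(n+1)(h+\epsilon).$$

For rational $a'>c'>0$ and $h'=a'-c'$, the table $[a',nh';c',(n+1)h']$ is balanced, and hence selected. If $h_1>h>h_2$, choosing $a'>a$ and $c'<c$ close to $a$ and $c$ contradicts Lemma 5. If $h_1<h<h_2$, choosing $a'<a$ and $c'>c$ does the same. At least one of $h_1,h_2$ exceeds $h$, so both are at least $h$. Consequently both tend to $h$ as $\epsilon\to0$.

Keeping one row from each class gives the selected pair $[a,nh_1;c+h_2,nh_2]$, which tends to $[a,t;a,t]$. If $h_2=h$, its private masses would be equal. Symmetry would then force $h_1=h_2=h$, which is impossible. So $c+h_2>a$. These pairs and their mirror images prove the claim.

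*Step 3: general marginals.* Fix $a,b,c>0$. Take four messages with one common outcome of mass $2b$, and private masses $a+\epsilon$, $a-\epsilon$, $c$, $c$. The selected table divides the common outcome as $t^+,t^-,u,u$. Let $\epsilon\to0$ along a sequence on which these numbers converge.

The pair $[a+\epsilon,t^+;a-\epsilon,t^-]$ is selected. By Steps 1 and 2, $t^+$ and $t^-$ have the same limit $t$; this is trivial if their sum tends to zero. So the selected pairs $[a\pm\epsilon,t^\pm;c,u]$ both tend to $[a,t;c,b-t]$. This pair is therefore two-sided, and Step 1 applies. ■

**Proof [Lemma 7]** By shrinking, the values of $\theta$ for which (3) is selected form an interval starting at zero. Suppose the lemma fails. By Lemma 6, the interval then has a largest element at which the private masses are positive. Rename the corresponding pair $[a,t;c,u]$, and put $b=t+u$.

Take $0<\epsilon<\min(a,c)$. The continuous function

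$$s\mapsto\epsilon F(a-s,\ b+\epsilon,\ c-\epsilon+s)-s$$

is nonnegative at $s=0$ and nonpositive at $s=\epsilon$, so it has a zero. Take the selected pair at this zero, and shrink it by $b/(b+\epsilon)$. The result has marginal $(a,b,c)$, so it equals $[a,t;c,u]$. Hence (3) is selected for $\theta=(b+\epsilon)/b$, contradicting maximality. ■

**Proof [Lemma 8]** *Step 1: monotonicity.* Let $[a,t;c,u]$ and $[a,t';c,u']$ be selected pairs with $a,c,t,u>0$. We claim that $t'-t$ and $u'-u$ are both positive, both negative or both zero.

Otherwise, after exchanging the messages if necessary, $t\ge t'$ and $u\le u'$, with at least one inequality strict. Then $tu'-t'u>0$. There are factors $\lambda$ arbitrarily close to 1 such that, after scaling the second pair by $\lambda$, the numbers $\delta_1,\delta_2$ from the proof of Lemma 5 are positive with rational ratio. (Take $\lambda<1$ if $t=t'$, and $\lambda>1$ if $u=u'$.)

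As $\lambda\to1$, the solution of (6) tends to $(1,1)$. So for $\lambda$ close to 1, Lemma 7 applies to the two pairs with factors $\theta$ and $\theta'$. The resulting pairs satisfy statement 1 of Lemma 5, a contradiction.

*Step 2: a group.* Let $\Gamma\subseteq\mathbf R^2$ consist of the points

$$\Big(\log\frac{a+t}{c+u},\ \log\frac tu\Big)$$

of all selected pairs with four positive entries. By Lemma 7 and scaling, a pair with positive entries is selected exactly if its point lies in $\Gamma$. By symmetry, $0\in\Gamma$ and $\Gamma=-\Gamma$.

Let $(\xi,\eta),(\xi',\eta')\in\Gamma$. Form a table with three messages, one common outcome, and a private outcome for each message. Give it row sums $e^\xi,1,e^{-\xi'}$ and common column $\epsilon e^\eta,\epsilon,\epsilon e^{-\eta'}$, with $\epsilon$ small enough that the private masses are positive. Rows 1 and 2 form a selected pair, as do rows 2 and 3.

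Compare this table with the selected table of the same marginal. By Step 1, the three differences in the common column have the same sign. They sum to zero, so they vanish. Thus rows 1 and 3 also form a selected pair, and $(\xi+\xi',\eta+\eta')\in\Gamma$.

The group $\Gamma$ is closed, by Lemma 6 applied to the pairs $[e^\xi-\epsilon e^\eta,\epsilon e^\eta;1-\epsilon,\epsilon]$ for a fixed small $\epsilon$. It also has nonzero points tending to zero, namely those of the selected pairs with marginals $(1+1/n,1,1)$. Pass to a subsequence whose directions converge. Integer multiples of these points approximate every point on the line in the limiting direction. So $\Gamma$ contains a line through the origin.

*Step 3: the line is $\eta=\gamma\xi$.* Suppose $\gamma>1$, and put $u=1/(2^\gamma-1)<1$. The pair $[1-u,2^\gamma u;1-u,u]$ has row sums 2 and 1, so it is selected. This violates symmetry. Hence $\alpha:=1-\gamma\ge0$.

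For any $a,b,c>0$, the intermediate value theorem gives $t,u>0$ with $t+u=b$ and

$$\frac tu=\Big(\frac{a+t}{c+u}\Big)^{1-\alpha}. \tag{7}$$

This pair has its point in $\Gamma$, so it is the selected pair for that marginal.

*Step 4: the line is $\xi=0$.* Put $\alpha=\infty$. All pairs with positive entries and equal row sums are selected. Suppose a selected pair with $a,c>0$ has $t>0$ and $a+t>c+u$. Choose

$$\max(a,c+u)<\rho<a+t,\qquad a<a'<\rho,\qquad 0<c'<c.$$

Comparison with $[a',\rho-a';c',\rho-c']$ contradicts Lemma 5. So $t>0$ implies $a+t\le c+u$.

Finally, take two used rows of any selected table. Reduce them to a pair and shrink it, so that both private masses are positive. This preserves the row sums and the ratio $t:u$. By Lemma 3, the two entries at each common outcome are a multiple of $(t,u)$. So Step 3 gives (4), or Step 4 gives (5). ■

**Proof [Lemma 9]** *Step 1: a forbidden table.* The following table is not selected if $t>a>0$:

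| | $z_1$ | $x_1$ | $x_2$ | $z_2$ |
|---|---|---|---|---|
| $y_1$ | $a$ | $t$ | – | – |
| $y_0$ | – | $0$ | $0$ | – |
| $y_2$ | – | – | $t$ | $a$ |

Suppose it is. After shrinking slightly, we may assume $a/t=M/(M+N)$ for positive integers $M,N$. Take $M$ copies each of $y_1$ and $y_2$, and $N$ copies of $y_0$. The result has the same marginal as the table with entry $a$ at every pair $x\in y$. That table is selected by Lemma 4 and scaling, contradicting uniqueness.

*Step 2: $\alpha>0$.* Suppose a selected table leaves a nonempty message unused. Keep this row and one that is positive somewhere on that message. After merging and shrinking, we have a selected pair $[a,t;0,0]$ with $a,t>0$. Put $K=2a/t$. By shrinking and scaling, $[K,b;0,0]$ is selected for all $0<b\le2$.

Take the structure of Step 1 and add a message $y_3=\{x_1,x_2,z_3\}$. Give $x_1,x_2$ mass 1 each, give $z_1,z_2$ mass $\epsilon$ each, and give $z_3$ mass $K$. Let $P$ be the selected table. Rows $y_3$ and $y_0$ reduce to a pair with marginal $(K,b,0)$ for some $b\le2$. Hence $y_0$ is unused.

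By symmetry and Step 1, $s:=P(x_1,y_1)\le\epsilon$. So $P(y_1)\le2\epsilon$, while $P(x_1,y_3)=1-s$ and $K\le P(y_3)\le K+2$. For small $\epsilon$ this contradicts (5) if $\alpha=\infty$. If $\alpha$ is finite, (4) gives

$$(1-s)P(y_3)^{\alpha-1}=sP(y_1)^{\alpha-1}\le(2\epsilon)^\alpha,$$

which also fails for small $\epsilon$.

*Step 3: $\alpha=0$.* By (4), every selected table $P$ has a vector $q$ with $P(x\mid y)=q_x$ for all used $y$ and all $x\in y$. Suppose $q(y_0)>1$ for some message $y_0$, which is necessarily unused. Delete all other unused messages and shrink slightly. We may then assume that $q(y_0)>1$ still holds, and that every other message has a private outcome.

Let $Q$ be an RCAR table with the same marginal as $P$, and let $q^*$ be its RCAR vector. If $Q$ did not use $y_0$, both tables would be RCAR for the problem without $y_0$. This would give $q=q^*$, although $q^*(y_0)\le1$. So $Q$ uses $y_0$, and $q^*(y_0)=1$. We will show that $Q$ is selected, contradicting uniqueness.

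Split the column of each $x\in y_0$ in $Q$ into equal halves $x^1,x^2$. For $j=1,2$, add a message

$$w_j=\{x^j:x\in y_0\}\cup\{z_j\},$$

where $z_j$ is new. Give it entries $q^*_x/2$ at $x^j$ and $1/2$ at $z_j$. The resulting table $Q^+$ is RCAR. Let $P^+$ be the selected table with the same marginal, and $q^+$ its vector. This table is symmetric under exchanging the indices 1 and 2.

Suppose $q^+(y_0)>1$. Then $P^+$ does not use $y_0$, and each $w_j$ has a fraction $q^+(y_0)/2>1/2$ of its mass inside $y_0$. Keeping $w_1,y_0,w_2$ and merging gives the table forbidden in Step 1.

So $q^+(y_0)\le1$. All other messages have private outcomes and are therefore used. Thus $P^+$ is RCAR, and has the same RCAR vector as $Q^+$. If a message has a private outcome $z$ of mass $p_z$, its row sum is $p_z/q^+_z$ in both tables. So the tables agree on all rows except possibly $y_0$, and then on $y_0$ because their marginals agree. Hence $Q^+$ is selected. Deleting $w_1,w_2$ and merging shows that $Q$ is selected. ■

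**Proof [Theorem 1]** *The rules $\Phi_\alpha$ satisfy the axioms.* Invariance under renaming is clear. If $\bar X$ is the outcome after a merge, then

$$H(X\mid Y)=H(\bar X\mid Y)+H(X\mid\bar X,Y)\le H(\bar X\mid Y)+H(X\mid\bar X).$$

The last term depends only on $p$. For any strategy of the merged problem, splitting the merged column proportionally attains equality and leaves $H(Y)$ unchanged. So the maximizer merges to the maximizer.

For consistency, replace $P(\cdot,\cdot\mid Y\in\mathcal Y')$ by another strategy with the same outcome marginal. This changes each of $H(X\mid Y)$ and $H(Y)$ by $P(Y\in\mathcal Y')$ times its change in the smaller problem. So the conditional of a maximizer is a maximizer, also for the lexicographic objectives.

Conversely, fix an invariant and consistent rule, and take $\alpha$ from Lemma 8. If $\alpha=0$, Lemma 9 gives case 1.

*The case $0<\alpha<\infty$.* By Lemmas 8 and 9, a selected strategy has the form $P(x,y)=q_xP(y)^{1-\alpha}>0$ for all $x\in y$. This gives (2). For any strategy $Q$, Gibbs' inequality gives

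$$H_Q(X\mid Y)+\alpha H_Q(Y)\le \mathbf E_Q\big[-\log P(X\mid Y)-\alpha\log P(Y)\big]=-\sum_xp_x\log q_x,$$

with equality for $Q=P$. So the rule is $\Phi_\alpha$.

*The case $\alpha=\infty$.* Let $P$ be selected, and ignore empty messages. By Lemmas 8 and 9, each outcome puts all its mass on those messages containing it that minimize $P(y)$. So every strategy $Q$ satisfies

$$H_Q(Y)\le\mathbf E_Q[-\log P(Y)]\le\sum_xp_x\max_{y\ni x}\big(-\log P(y)\big)=H_P(Y). \tag{8}$$

Thus every selected strategy maximizes $H(Y)$.

Now let $Q$ be the strategy chosen by $\Phi_\infty$. It has the same row and column sums as $P$, and maximizes joint entropy subject to these sums. Since $-s\log s$ has infinite slope at zero, its support contains that of every strategy with these sums.

View the support of $Q$ as a bipartite graph, and restrict both tables to the rows of one connected component. The restrictions have the same marginal, and that of $P$ is selected. It therefore suffices to show that the restriction of $Q$, which we again call $Q$, is selected.

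Equality in (8) shows that two rows of $Q$ that are positive at a common outcome have the same sum. By connectedness, all row sums are equal. Also $Q(x,y)>0$ for all $x\in y$. Otherwise this pair would close a cycle with a path in the support, and alternately adding and subtracting a small amount along the cycle would enlarge the support. Lagrange multipliers now give $Q(x,y)=v_xw_y$ for all $x\in y$, with positive $v,w$.

Add a message $y_*$ containing all outcomes, with a row proportional to $v$ and of the same sum as the others. Call the result $Q^+$, and let $P^+$ be the selected table with its marginal. As $P^+$ maximizes $H(Y)$, it too has equal row sums.

Let $Z$ be the set of outcomes where row $y_*$ of $P^+$ vanishes. If a row $y$ is positive somewhere on $Z$, the last claim of Lemma 3 shows that row $y_*$ vanishes on all of $y$. So $y\subseteq Z$. The mass of $Z$ therefore equals the total of the row sums of the messages contained in $Z$. These rows, which do not include $y_*$, also exhaust the mass of $Z$ in $Q^+$. Since row $y_*$ of $Q^+$ is positive everywhere, $Z$ is empty.

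By Lemma 3 again, each row of $P^+$ is a positive multiple of row $y_*$ on its message. Hence $\log P^+(x,y)-\log Q^+(x,y)$ is a function of $x$ plus a function of $y$. The tables have the same row and column sums, so

$$\sum_y\sum_{x\in y}\big(P^+(x,y)-Q^+(x,y)\big)\big(\log P^+(x,y)-\log Q^+(x,y)\big)=0.$$

Every term is nonnegative, so $P^+=Q^+$. Deleting $y_*$ shows that $Q$ is selected.

*Uniqueness of $\alpha$.* Take a marginal $(a,b,c)$ for Example 1 with $a\ne c$. For finite $\alpha$, a solution of (7) is optimal by the Gibbs inequalities above. It has $t,u>0$. Its row sums differ, since equal sums would give $t=u$ and then $a=c$. So (7) determines $\alpha$ from this pair. For $\alpha=\infty$, either the row sums are equal or $tu=0$. ■

**Proof [Theorem 2]** Assume statement 1. In Example 1, both messages give the middle door probability $q_{\rm middle}$, which proves statement 2. For the messages $\{1\}$ and $\{1,2\}$, using the first would give $q_1=1$ and $q_1+q_2>1$, which proves statement 3. An RCAR strategy remains RCAR when an unused copy of a message is added. So the RCAR vector does not change, which proves statement 4. Logarithmic loss gives statement 5.

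Now suppose statement 1 fails, so that $\alpha>0$. In Example 1, the independence in statement 2 says that the strategy is RCAR. The uniqueness argument above excludes this, so statement 2 fails. Statement 3 fails by Lemma 9.

For statement 4, take Example 1 with uniform $p$. By symmetry, both updates give the middle door probability $1/3$. Add a copy of the first message. If the update on the second is unchanged, its row has middle entry $1/6$ and sum $1/2$. By symmetry, each copy of the first then has middle entry $1/12$ and sum $1/4$. This violates (5), and satisfies (4) only for $\alpha=0$.

For statement 5, take the messages $\{1\}$ and $\{1,2\}$. Both are used, and they have different posteriors. A strictly proper loss with finite entropy has a strictly concave entropy function. So the quizmaster obtains a strictly larger expected loss by always sending $\{1,2\}$, and the selected strategy is not worst-case optimal. ■
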